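# Linear Dynamical Systems in Parallel, without Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaul [2020] showed that a reachable single-input, multiple-output (SIMO) linear dynamical system (LDS) with $n$ states is described by $n$ real parameters, and can be run and differentiated for $T$ steps in $O(n\log T+n^2)$ time on $O(T)$ processors. His proof diagonalizes the system, runs complex scans, and returns to the original basis by polynomial interpolation. We give a proof that never diagonalizes. The classical step of merging consecutive transitions already meets the bound for an arbitrary dense matrix, provided merging stops when at most $n$ transitions remain. A second run of the same system yields the Jacobians of all outputs. The proof is self-contained apart from the Cayley–Hamilton theorem, and it also covers repeated and zero eigenvalues.

## 1 Introduction

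Parallelizing the recurrence $s_{t+1}=As_t+Bx_t$ appears to require a structured matrix $A$. A parallel scan composes transitions, and composing two dense $n\times n$ transitions takes order $n^3$ operations by the schoolbook method. The usual remedy is to make $A$ diagonal [Martin and Cundy, 2018].

The central result of Kaul [2020], his Proposition 1, is proved this way. He passes to companion form, diagonalizes it with a Vandermonde matrix, and encodes the complex eigenvalues by real numbers. He then invokes two outside algorithms: a differentiable diagonal scan [Martin and Cundy, 2018] and a quadratic-time Vandermonde solver [Björck and Pereyra, 1970]. We show that the $O(n^2)$ time spent undoing the diagonalization is enough to run the system without it.

**Summary of Main Ideas.** Merging consecutive transitions halves the length $L$ of a recurrence and squares its matrix. Since the system is time-invariant, each halving needs only one squaring. A squaring is $n$ matrix-vector products, so while $L>n$ it is cheaper than the $L$ products needed anyway. Once $L\le n$, we can afford to take the remaining steps in order. The costs form a geometric series.

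For parameters we take the coefficients of the characteristic polynomial. The derivative with respect to one coefficient is another run of the same LDS. Each remaining derivative is a delayed copy of its neighbor, up to one explicit term.

**Outline.** Section 2 fixes the model and the canonical form. Section 3 proves the main result from two short statements, whose proofs are in Appendices A.1 and A.2. Section 4, which the main proof does not need, applies the argument to multiple inputs and to Kaul's approximation of nonlinear RNNs.

## 2 Linear Dynamical Systems

An LDS takes an initial state $s_0\in\mathbb R^n$ and inputs $x_0,\dots,x_{T-1}\in\mathbb R^d$. Its states and its outputs $y_t\in\mathbb R^m$ are

$$s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t+Dx_t+D_0\qquad(0\le t<T).\tag{1}$$

All matrices are real. The system is SIMO if $d=1$.

We count parallel time in the standard way. Processors work synchronously on a shared memory, concurrent reads are allowed, and each exact arithmetic operation has unit cost.

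### 2.1 SIMO Canonical Form

**Definition 1** (Reachability). *The pair $(A,B)$ is reachable if every vector in $\mathbb R^n$ is attained from $s_0=0$ under some finite input sequence.*

Write $e_0,\dots,e_{n-1}$ for the standard basis. For $a=(a_0,\dots,a_{n-1})\in\mathbb R^n$, define a matrix $A_a$ and a polynomial $p_a$ by

$$A_ae_i=e_{i+1}\quad(i<n-1),\qquad A_ae_{n-1}=-a,\qquad p_a(z)=z^n+\sum_{i=0}^{n-1}a_iz^i.\tag{2}$$

**Lemma 1.** *A single-input pair $(A,B)$ is reachable if and only if a change of basis takes it to $(A_a,e_0)$ for some $a\in\mathbb R^n$. In that case $p_a$ is the characteristic polynomial of $A$.*

This is the textbook companion form [Kailath, 1980], which is also Kaul's starting point. Appendix A.1 proves it.

## 3 SIMO LDS in $O(n\log T+n^2)$ Parallel Time

**Proposition 1.**

1. *Up to change of basis, a reachable single-input pair with $n$ states is determined by its multiset of eigenvalues. Every multiset of $n$ complex numbers closed under conjugation occurs.*
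2. *These multisets are parameterized bijectively by $a\in\mathbb R^n$, as the roots of $p_a$.*
3. *Given $a$, any initial state and readout $(C,D,D_0)$ for the pair $(A_a,e_0)$, and $T$ inputs, all outputs $y_t$ and all Jacobians $\partial y_t/\partial a$ can be computed in $O(n\log T+n^2+mn)$ time on $T$ processors.*

Restricting to distinct, nonzero eigenvalues gives Kaul's proposition. Distinctness should be read there as a hypothesis, since $p_a=(z-1)^2$ also defines a reachable pair. Closure under conjugation expresses that the system is real. The term $mn$ is the cost of multiplying by $C$. Kaul's algorithm pays it too, and his bound absorbs it when $m=O(n)$.

The only algorithmic tool is the following.

**Proposition 2.** *For any $M\in\mathbb R^{n\times n}$ and any $s_0,b_0,\dots,b_{T-1}\in\mathbb R^n$, the procedure in Figure 1 computes all states of $s_{t+1}=Ms_t+b_t$ in $O(n\log T+n^2)$ time on $T$ processors.* (The proof is in Appendix A.2.)

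> **Run**$(M,\ s_0,\ b_0,\dots,b_{L-1})$
>
> 1. If $L\le n$, compute $s_1,\dots,s_L$ in order and return.
> 2. Compute $M^2$ and $b'_j=Mb_{2j}+b_{2j+1}$ for $0\le j<\lfloor L/2\rfloor$.
> 3. Obtain the even-indexed states from **Run**$(M^2,s_0,b')$.
> 4. Compute $s_{2j+1}=Ms_{2j}+b_{2j}$ for $0\le j<\lceil L/2\rceil$.

Figure 1: Odd-even reduction, stopped at length $n$. All $T$ processors are available at every level of the recursion.

We now prove Proposition 1.

**Parameterization.** By Lemma 1, reachable pairs up to change of basis correspond bijectively to real monic polynomials $p_a$ of degree $n$, via the characteristic polynomial. These polynomials correspond bijectively to conjugation-closed multisets of $n$ roots. This proves parts 1 and 2.

**Evaluation.** Put $A=A_a$. Apply Proposition 2 with $M=A$ and $b_t=x_te_0$. Processor $t$ then forms $y_t$ in $O(mn)$ time.

**Differentiation.** Let $w_t$ be the last coordinate of $s_t$, and let $u_t^i=\partial s_t/\partial a_i$. Only the last column of $A$, which is $-a$, depends on $a$. Differentiating (1) therefore gives

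$$u_{t+1}^i=Au_t^i-w_te_i,\qquad u_0^i=0.\tag{3}$$

For $i<n-1$, multiply (3) by $A$. Since $Ae_i=e_{i+1}$, the sequence $Au^i$ satisfies the recurrence and initial condition that define $u^{i+1}$. Hence $Au_t^i=u_t^{i+1}$. Substitute this into (3) and multiply by $C$. The Jacobian columns $J_t^i=\partial y_t/\partial a_i=Cu_t^i$ then satisfy

$$J_{t+1}^i=J_t^{i+1}-w_t\,Ce_i,\qquad J_0^i=0\qquad(i<n-1).\tag{4}$$

Compute $u^{n-1}$ from (3) by Proposition 2, and multiply by $C$ to get $J^{n-1}$. Then apply (4) for $i=n-2,\dots,0$, each time for all $t$ in parallel. Since $Ce_i$ is a column of $C$, each of these $n-1$ rounds takes $O(m)$ time. This proves part 3. $\square$

The derivatives with respect to $C$, $D$ and $D_0$ need no further computation, since their nonzero entries are copied from $s_t$, $x_t$ and $1$. For readers who prefer Kaul's particular encodings of the eigenvalues, Appendix A.3 backpropagates to them within the same bound.

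**Related Work.** The reduction in Figure 1 is the classical recursion for parallel prefixes [Kogge and Stone, 1973, Ladner and Fischer, 1980, Blelloch, 1990]. Spreading each level over the available processors is the scheduling principle of Brent [1974], and finishing a recursion serially is common practice. Parallel solvers for higher-order recurrences that use no eigenvalues are also old [Sameh and Brent, 1977, Chen et al., 1978]. Beylkin [2024] runs state space models using the powers $A^{2^k}$, and remarks that the numbers of matrix-vector products can be summed geometrically. Equation (4) is a form of the known fact that a filter's coefficient sensitivities are delays of one another [Forgione and Piga, 2021], here with an arbitrary initial state. We claim none of these ideas. Our contribution is the observation that the cutoff $L\le n$ fits the dense recursion inside Kaul's bound for all $n$ and $T$, and the short proof that results.

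The closest recent treatment is that of Yu and Fazekas [2025], who run and differentiate companion systems by dense scans. Their time bound treats $n$ as a constant, and for large $n$ they point to diagonalization. Charging each composition of transitions to one processor, as in the standard analysis, gives only $O(n^3\log T)$.

Other routes avoid diagonalization by introducing different structure. One can factor the system into first- and second-order sections and scan each. One can apply scattered look-ahead to its transfer function [Parhi and Messerschmitt, 1989]. One can also evaluate that function by FFT, with a correction for truncation [Parnichkun et al., 2024]. Each route needs both a conversion to another representation and a parallel algorithm for that representation. Proposition 2 applies to the recurrence as given. Its proof is the usual proof of the scalar scan, which the diagonal and cascade routes need anyway, together with a stopping rule.

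## 4 MIMO LDS and Stacked LDS

Kaul approximates an RNN $h_{t+1}=\rho(Ah_t+Bx_t)$ by a stack of multiple-input (MIMO) LDS. With $\delta(v)=\rho(v)-v$ and every layer starting at $h_0$, his layers are

$$h_{t+1}^{(0)}=Ah_t^{(0)}+Bx_t,\qquad h_{t+1}^{(i+1)}=Ah_t^{(i+1)}+Bx_t+\delta\big(Ah_t^{(i)}+Bx_t\big).\tag{5}$$

To run them, he approximates each layer by an average of $r$ randomly projected SIMO systems. His bound for depth $\Delta$ is $O(\Delta n^2\log T\log r)$ time on $O(rT)$ processors. Proposition 2 accepts arbitrary vectors $b_t$, so this second approximation can be dropped.

**Proposition 3.** *Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times d}$ be arbitrary. Let $\rho$ be differentiable and act entrywise, with $\rho$ and $\rho'$ evaluable at unit cost. Layers $0,\dots,\Delta$ of (5) can be computed exactly, and backpropagated through, in*

$$O\big((\Delta+1)(n\log T+n^2)+nd\big)$$

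*time on $T$ processors. Moreover, $h_t^{(\Delta)}=h_t$ for $t\le\min(\Delta,T)$.*

The case $\Delta=0$ is a general MIMO LDS. The proof is in Appendix A.4.

**Related Work.** The construction (5), the last assertion of Proposition 3, and its inductive proof are due to Kaul [2020, Proposition 5]. Only the method of running the layers differs.

## 5 Conclusion and Future Work

Kaul's time bound follows from time invariance. The single-input structure is used only to describe the system by $n$ numbers and to obtain the full Jacobians from one extra run.

Two practical questions lie outside the theorem. Our analysis assumes exact arithmetic, whereas powers of companion matrices can be badly conditioned. Also, when $m$ is much smaller than $n$ and states are left in the eigenbasis, a diagonal scan uses fewer operations than ours. We make no claim about floating-point accuracy or measured speed.

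## References

G. Beylkin. Fast convolution algorithm for state space models. arXiv:2411.17729, 2024.

Å. Björck and V. Pereyra. Solution of Vandermonde systems of equations. *Mathematics of Computation*, 24, 1970.

G. E. Blelloch. Prefix sums and their applications. Technical Report CMU-CS-90-190, 1990.

R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

S. C. Chen, D. J. Kuck, and A. H. Sameh. Practical parallel band triangular system solvers. *ACM Transactions on Mathematical Software*, 4, 1978.

M. Forgione and D. Piga. dynoNet: A neural network architecture for learning dynamical systems. *International Journal of Adaptive Control and Signal Processing*, 35, 2021.

T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

S. Kaul. Linear dynamical systems as a core computational primitive. *NeurIPS*, 2020.

P. M. Kogge and H. S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Transactions on Computers*, C-22, 1973.

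R. E. Ladner and M. J. Fischer. Parallel prefix computation. *Journal of the ACM*, 27, 1980.

E. Martin and C. Cundy. Parallelizing linear recurrent neural nets over sequence length. *ICLR*, 2018.

K. K. Parhi and D. G. Messerschmitt. Pipeline interleaving and parallelism in recursive digital filters, Part I. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37, 1989.

R. N. Parnichkun, S. Massaroli, A. Moro, et al. State-free inference of state-space models: The transfer function approach. *ICML*, 2024.

A. H. Sameh and R. P. Brent. Solving triangular systems on a parallel computer. *SIAM Journal on Numerical Analysis*, 14, 1977.

C.-Y. Yu and G. Fazekas. Accelerating automatic differentiation of direct form digital filters. arXiv:2511.14390, 2025.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The states attainable from zero form the span of the vectors $A^kB$, $k\ge0$. By Cayley–Hamilton, the first $n$ of them have the same span. So $(A,B)$ is reachable exactly when $B,AB,\dots,A^{n-1}B$ is a basis. In that basis the pair is $(A_a,e_0)$, where $a$ is defined by $A^nB=-\sum_ia_iA^iB$. Conversely, $(A_a,e_0)$ is reachable because $A_a^ie_0=e_i$ for $i<n$.

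Let $\chi$ be the characteristic polynomial of $A$. Both $p_a(A)B$ and $\chi(A)B$ vanish, and $p_a-\chi$ has degree less than $n$. Linear independence of the basis forces $p_a=\chi$. $\square$

### A.2 Proof of Proposition 2

*Proof.* Correctness follows by induction on $L$ from

$$s_{2j+2}=M^2s_{2j}+(Mb_{2j}+b_{2j+1}).$$

For the time, consider a batch of $k$ independent operations of the form $Mv+b$. It has $kn$ output entries, each of which one processor computes in $O(n)$ time. On $T$ processors the batch takes

$$O\big(n\lceil kn/T\rceil\big)=O\big(n+n^2k/T\big).\tag{6}$$

If $L>n$, count $M^2$ as $n$ such operations, one per column. Steps 2 and 4 are then two batches containing $n+L<2L$ operations in total, so they take $O(n+n^2L/T)$ time. There are at most $\log_2T$ such levels, and their lengths sum to at most $2T$. Together they take $O(n\log T+n^2)$ time.

The last level has $L\le\min(n,T)$ and consists of $L$ batches of size one. By (6), it takes $O(nL+n^2L/T)=O(n^2)$ time. $\square$

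### A.3 Other Eigenvalue Parameterizations

Kaul's standard, unit and hinge parameterizations each write $p_a=\prod_kf_k$. The factors are real, monic and of degree at most two, and each real parameter occurs in just one factor. Examples are $z-\alpha$, $(z-\alpha)^2+\beta^2$ and $z^2-2z\cos\theta+1$.

Multiplying out the factors gives $a$ in $O(n^2)$ time. If $\theta$ is a parameter of $f_k$, then wherever the derivative exists,

$$\frac{\partial p_a}{\partial\theta}=\frac{p_a}{f_k}\cdot\frac{\partial f_k}{\partial\theta}.$$

Long division by $f_k$ and multiplication by $\partial f_k/\partial\theta$ take $O(n)$ time. So the Jacobian of $a$ with respect to all the parameters, of which there are at most $n$, takes $O(n^2)$ time.

Now let a scalar loss have gradient $g_t$ with respect to $y_t$. Processor $t$ forms $g_t^\top\,\partial y_t/\partial a$ in $O(mn)$ time and multiplies it by this Jacobian in $O(n^2)$ time. A binary tree sums the results in $O(n\log T)$ time. The total is within the bound of Proposition 1.

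### A.4 Proof of Proposition 3

*Proof.* Processor $t$ computes $Bx_t$ once, in $O(nd)$ time. Given layer $i$, it computes the correction in (5) in $O(n^2)$ time. Each layer is then one application of Proposition 2.

To backpropagate through a recurrence $s_{t+1}=As_t+b_t$, let $g_t$ be the incoming gradient at $s_t$, and set

$$\mu_T=g_T,\qquad\mu_t=A^\top\mu_{t+1}+g_t.$$

Proposition 2 computes $\mu$ with time reversed. By the chain rule, the gradients with respect to $b_t$, $s_0$ and $A$ are $\mu_{t+1}$, $\mu_0$ and $\sum_t\mu_{t+1}s_t^\top$.

The other operations involve one time step each. Backpropagating through them costs $O(n^2)$ per layer for the corrections, and $O(nd)$ once for $Bx_t$. It remains to sum the contributions to $A$ and $B$ over $t$. When a binary tree sums $T$ arrays of $k$ entries, its $j$th level takes $O(1+k/2^j)$ time on $T$ processors, for a total of $O(\log T+k)$. Taking $k=n^2+nd$ gives the stated bound.

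Finally, we show by induction on $i$ that $h_t^{(i)}=h_t$ for $t\le\min(i,T)$. Every layer is correct at $t=0$, which settles $i=0$. Assume the claim for layer $i$, and suppose $h_t^{(i+1)}=h_t$ for some $t\le\min(i,T-1)$. With $v=Ah_t+Bx_t$, equation (5) gives $h_{t+1}^{(i+1)}=v+\delta(v)=h_{t+1}$. Induction on $t$ proves the claim for layer $i+1$. $\square$
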